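# The Number of Linear Programs Needed in Black-Box Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The classical methods for maximizing a ratio of affine functions over a polyhedron all rely on linear programming. Charnes and Cooper [4] transform the region and solve one linear problem, while Martos [14] pivots on the original region. Wagner and Yuan [19] proved that these two methods visit corresponding vertices when the region is compact. Cambini and Martein [3] modified both so that the correspondence survives on unbounded regions.

The method of Isbell and Marlow [11], generalized by Dinkelbach [7], is of another kind (see Mond [16]). It leaves the region untouched and maximizes a sequence of linear functions over it. This matters when the region has a special structure that the transformation would destroy, or when it is accessible only through a solver, as in price-directed decomposition. It also raises a quantitative question of equivalence: how many linear problems on a region are needed to solve one fractional problem on it exactly?

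The known polynomial bounds need extra information. Bisection and the ellipsoid method [9] depend on the binary length of the data, and the exact oracle methods of Dadush, Végh and Zambelli [6] depend on condition numbers. Radzik's bound [18], improved in [5], requires 0–1 vertices. Megiddo [15] simulates the solver, which may only add and compare objective coefficients. Dadush, Koh, Natura and Végh [5] ask whether a strongly polynomial algorithm for the linear problem always yields one for the fractional problem on the same domain.

We determine the order of the number of linear problems for arbitrary rational data. Suppose that the region is known only to be an affine image of a standard-form polyhedron with $n$ variables, and that the solver returns vertices or extreme directions. Then **the worst-case number of linear problems needed by the best deterministic method is $\Theta(n^3)$.**

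The upper bound is proved in section 2. It covers unbounded regions and stays polynomial when any number of side constraints is added. It counts linear problems only: the computations between them are finite, but are not claimed to be polynomial. The lower bound is proved in section 3 and holds already for compact polygons.

In section 4 we suppose that the region itself is in standard form, so that all its variables are visible. A different reduction then runs in strongly polynomial time with any strongly polynomial solver. This answers the question of [5] for explicitly given polyhedra.

## § 2. An upper bound independent of the data

Consider the problem

$$P:\quad L=\sup_{x\in R} f(x),\qquad f(x)=\frac{cx+c_0}{dx+d_0},$$

where $R$ is a nonempty rational polyhedron containing no line, $c,d,c_0,d_0$ are rational, and $dx+d_0>0$ on $R$. To *solve* $P$ means to find $L$ and an optimal solution or, if there is none, a feasible ray along which $f$ tends to $L\le+\infty$.

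We say that $R$ has *size at most $n$* if it is an affine image of a set $\{\zeta\in\mathbb R^n: A\zeta=b,\ \zeta\ge0\}$. This holds in particular if $R$ has at most $n$ facets.

An algorithm knows $f$ and $n$, and learns about $R$ only through *calls*. A call takes a rational vector $w$. It returns a vertex maximizing $wx$ on $R$, or an extreme direction $u$ with $wu>0$.

Let $K$ be the cone spanned by the vectors $(x,1)$, $x$ a vertex, and $(u,0)$, $u$ an extreme direction. We call these vectors *generators*. For $z=(y,t)\in K$ set

$$N(z)=cy+c_0t,\qquad D(z)=dy+d_0t .$$

Then $D\ge0$ on $K$, and $D(z)>0$ if $t>0$. One call *tests* a linear form $\gamma$: it either shows that $\gamma\ge0$ on $K$, or gives a generator $z$ with $\gamma(z)<0$.

A region of size $n$ may have exponentially many vertices, but they depend on few parameters. The following theorem exploits this fact.

**Theorem 2.1.** Let $p,r,\Delta\ge1$, and let $\varphi_1,\dots,\varphi_M:\mathbb C^p\to\mathbb C^{r+1}$ be known polynomial maps with rational coefficients and degree at most $\Delta$. Let $Y\subset\mathbb R^r$, and suppose that:

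i) a procedure, asked about a rational point $\bar\mu$, either confirms $\bar\mu\in Y$ or returns a rational inequality $g_0+g\mu\ge0$ that is valid on $Y$ and violated by $\bar\mu$;

ii) there is an unknown $\xi^*\in\mathbb C^p$ such that every returned vector $(g_0,g)$ is a multiple of some $\varphi_i(\xi^*)$.

Let $e\ge0$ be a rational vector, and let $Z$ denote the part of $\mathbb R^r_+$ satisfying the inequalities returned so far. The questions can be chosen so that, after $O(r^2p\log((M+r)\Delta))$ of them, either $Z=\emptyset$ or a confirmed point of $Y$ minimizes $e\mu$ on $Z$.

*Proof:* Let $U$ be the least value of $e\mu$ at a confirmed point, initially $+\infty$, and set $\Omega=\{\mu\in Z:e\mu<U\}$. We must make $\Omega$ empty.

We keep a list of irreducible algebraic subvarieties of $\mathbb C^p$, initially $\mathbb C^p$ alone. Members will be replaced by subvarieties, their *children*. A rational hyperplane $g_0+g\mu=0$ is *fixed* on $X$ if some $\varphi_i$ is not identically zero on $X$ and all its values on $X$ are multiples of $(g_0,g)$. It is *attached* to $X$ if it is fixed on $X$ or on an ancestor of $X$. Along a line of descent each $\varphi_i$ fixes at most one hyperplane, so at most $M$ hyperplanes are attached to $X$.

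A *mark* of $X$ is a point determined by $r$ independent hyperplanes, each of which is attached to $X$ or is a coordinate hyperplane. There are at most $\Gamma=(M+r)^r$ marks of $X$. Give each of them the weight

$$\omega(X)=\deg X\cdot(M\Gamma\Delta)^{\dim X}.$$

Let $W$ be the total weight of the marks lying in $\Omega$, summed over the list. The algorithm is as follows.

*Step 1.* Choose a rational $\bar\mu\in\Omega$ such that every closed half-space containing $\bar\mu$ contains marks in $\Omega$ of total weight at least $W/(r+1)$.

*Step 2.* Ask about $\bar\mu$ and update $U$ or $Z$. If $\Omega=\emptyset$, STOP.

*Step 3.* If an inequality was returned, consider each $X$ to which its hyperplane is not attached. For each $\varphi_i$ not identically zero on $X$, form

$$X_i=\{\xi\in X:\varphi_i(\xi)\text{ is a multiple of }(g_0,g)\}.$$

Replace $X$ by those irreducible components of the sets $X_i$ on which the hyperplane is fixed. In either case return to step 1.

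The point in step 1 exists. By Helly's theorem, the convex hulls of the sets of marks in $\Omega$ of weight greater than $rW/(r+1)$ have a common point. Their intersection is a rational polytope, and any of its points will do.

At step 1, every returned hyperplane is attached to every member of the list. Moreover some member contains $\xi^*$. Indeed, suppose that such a member is replaced. By ii), some $\varphi_i(\xi^*)$ is a nonzero multiple of $(g_0,g)$, so a component of $X_i$ through $\xi^*$ is kept.

If $\Omega\ne\emptyset$, then $\Omega$ contains a vertex of $Z$ minimizing $e\mu$. This vertex is a mark of every member, so $W\ge1$ at step 1.

Next we bound the weight of the children. Intersect $X$ with hypersurfaces of degree at most $\Delta$, one at a time. By Bézout's inequality [10], a component not contained in the next hypersurface splits into components of dimension one less, whose total degree is at most $\Delta$ times its own. Hence the components $X'$ of $X_i$ satisfy

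$$\sum \deg X'\cdot\Delta^{\dim X'}\le\deg X\cdot\Delta^{\dim X}.$$

Also $X_i\ne X$, since the hyperplane is not fixed on $X$, so $\dim X'<\dim X$. Summing over $i$, the values of $\omega$ at the children total at most $\omega(X)/\Gamma$. Each child has at most $\Gamma$ marks, so all their marks together weigh at most $\omega(X)$.

We need a little slack here, so from now on replace $M\Gamma\Delta$ by $2M\Gamma\Delta$ in the definition of $\omega$. The marks of the children then weigh at most $\omega(X)/2$.

Step 2 removes from $\Omega$ a closed half-space containing $\bar\mu$, and hence marks of weight at least $W/(r+1)$. A member that is not replaced loses exactly the weight of its removed marks. A replaced member contributed at least $\omega(X)$ to $W$, so it loses at least half of its whole contribution. Thus each round multiplies $W$ by at most $1-1/(2r+2)$. Initially $W\le\Gamma(2M\Gamma\Delta)^p$, and the bound follows. ∎

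**Theorem 2.2.** Let $R$ have size at most $n$. Then i) and ii) hold.

i) $P$ can be solved with $O(n^3)$ calls.

ii) If $k$ known rational constraints $Hx\le h$ are added, the new problem can be solved, or shown infeasible, with $O((k+1)^2(n+k)^3)$ calls on $R$.

*Proof:* It suffices to prove ii) for all $k\ge0$. Set $G(z)=Hy-ht$. We apply theorem 2.1 at most three times, with $r\le k+1$. Each time $Y$ has one inequality for each generator $z$, with coefficients linear in $z$. A question is therefore a test.

We first check assumption ii) of that theorem. The cone $K$ is a linear image of

$$\tilde K=\{(\zeta,t)\ge0:A\zeta=bt\}=\{v\in\mathbb R^{n+1}_+:Bv=0\},$$

where $B$ may be taken to be square. Each generator spans an extreme ray of $K$, so it is the image of some $v$ spanning an extreme ray of $\tilde K$. Its inequality has coefficient vector $Cv$ for a fixed $(r+1)\times(n+1)$ matrix $C$.

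If $v$ has support $J$, it is proportional to the vector of signed maximal minors of a submatrix $B_{IJ}$ with $|I|=|J|-1$. Regard the entries of $B$ and $C$ as indeterminates. Assumption ii) then holds with one map for each pair $(I,J)$, that is, with

$$p=(n+1)(n+r+2),\qquad M\le4^{n+1},\qquad\Delta=n+1.$$

These values give the stated bound for each application.

*Feasibility.* If $k=0$, one call gives a feasible point $x^0$. Otherwise take $e=0$ and

$$Y=\{\mu:\ \mu G(z)-t\ge0\ \text{ for all } z=(y,t)\in K\}.$$

A nonnegative point of $Y$ proves infeasibility. If instead $Z=\emptyset$, Farkas' lemma gives a nonnegative combination $(y,t)$ of the returned generators with $G(y,t)\le0$ and $t>0$. Then $x^0=y/t$ is feasible.

*Value.* Set $N_0=N-f(x^0)D$. Minimize $\lambda$ over $(\lambda,\mu)\ge0$, subject to

$$\lambda D(z)+\mu G(z)-N_0(z)\ge0\quad\text{for all } z\in K.$$

If $Z=\emptyset$, Farkas' lemma gives $z\in K$ with $D(z)\le0$, $G(z)\le0$ and $N_0(z)>0$. Then $z=(u,0)$ with $du=0$, $cu>0$, and $f$ tends to $+\infty$ on the feasible ray from $x^0$ in direction $u$.

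Otherwise the confirmed optimal point $(\lambda^*,\mu^*)$ shows that $f\le L^*:=f(x^0)+\lambda^*$ on the feasible set. Duality for the explicit program over $Z$ gives $z\in K$ with $D(z)\le1$, $G(z)\le0$ and $N_0(z)=\lambda^*$. After adding a nonnegative multiple of $(x^0,1)$, we have $z=(y,t)$ with $D(z)=1$ and $N(z)=L^*$. If $t>0$, the point $y/t$ is optimal. If $t=0$, then $f$ tends to $L^*$ on the feasible ray from $x^0$ in direction $y$.

*Attainment.* In the last case, repeat the feasibility step with the additional linear constraint $L^*(dx+d_0)\le cx+c_0$. ∎

**Remark 2.1.** An *optimal level solution* in the sense of [3] maximizes the numerator at a prescribed value of the denominator. By ii) it can be found, when it exists, with $O(n^3)$ calls. Prescribing all coordinates shows that membership in $R$ can also be decided with a number of calls polynomial in $n$ and the dimension.

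**Remark 2.2.** Cutting at a centerpoint is a known device (see [1]), and weighting hypotheses goes back to the halving algorithm (see [13]). Here the weights involve the dimension and the degree of a variety, and this removes the dependence on the length of the data. The steps are effective, since irreducible decomposition is computable, but the list may be exponentially long.

## § 3. A matching lower bound

The *slack matrix* of a polygon has a row for each vertex and a column for each edge. Its entries are the slacks of the edge inequalities at the vertices. For a nonnegative matrix, let $\operatorname{rk}_+$ be the least number of nonnegative matrices of rank one that sum to it. By Yannakakis' theorem [20], a polygon whose slack matrix has $\operatorname{rk}_+\le n$ has size at most $n$.

**Lemma 3.1.** The following statements hold.

i) The matrix with entries $(4^{-h}-4^{-k})(4^{-h}-4^{-k-1})$, for integers $0\le h\le2^q$ and $0\le k<2^q$, has $\operatorname{rk}_+\le2q$.

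ii) Suppose that a matrix of rank at most $r$ has entries $\alpha_i\beta_j(1+W_{ij})$, with $\alpha_i,\beta_j>0$ and $|W_{ij}|\le1/(r+1)$. Then it has $\operatorname{rk}_+\le2r+2$.

*Proof:* i) Put $\kappa=k+\frac12$, $\psi(x)=4^x+4^{-x}$ and $\chi(x)=4^x-4^{-x}$. After positive scaling of rows and columns, the entries are $\psi(h-\kappa)-\psi(\frac12)$. They vanish when $q=0$.

For $q\ge1$, reflect $h$ and $\kappa$ about $2^{q-1}$ whenever they exceed it. This gives an entry of the matrix for $q-1$. The value is unchanged unless $h$ and $\kappa$ were on opposite sides of $2^{q-1}$, in which case it decreases by

$$\chi(|h-2^{q-1}|)\,\chi(|\kappa-2^{q-1}|).$$

These decreases form two nonnegative matrices of rank one, and i) follows by induction.

ii) The matrix $W$ has rank $\rho\le r+1$, and we may assume $\rho\ge1$. Choose rows $W_1,\dots,W_\rho$ spanning the largest volume. By Cramer's rule every row of $W$ is $\sum\theta_iW_i$ with $|\theta_i|\le1$. Now

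$$\mathbf 1+\sum_i\theta_iW_i=\frac1{2\rho}\sum_i\big[(1+\theta_i)(\mathbf 1+\rho W_i)+(1-\theta_i)(\mathbf 1-\rho W_i)\big],$$

and the $2\rho$ vectors $\mathbf 1\pm\rho W_i$ are nonnegative. ∎

We work in the plane with coordinates $(D,N)$ and objective $f=N/D$. Fix $q\ge2$. Set $m=q^2$ and $\eta_j=\varepsilon^{3^j}$, where $\varepsilon>0$ is rational. For an integer vector $\tau=(\tau_1,\dots,\tau_m)$ with $1\le\tau_j\le2^q-1$, put

$$a_1=1,\qquad a_{j+1}=a_j-\tfrac12\eta_j4^{-\tau_j}.$$

*Layer* $j$, for $1\le j\le m$, consists of the points

$$D=\eta_j4^{-h},\qquad N=D(a_j-D),\qquad h=1,\dots,\tau_j. \tag{3.1}$$

Let $R_\tau$ be the convex hull of all layers and the point $(\delta,0)$, where $\delta>0$ is rational.

The symbols $o$, $O$ and $\asymp$ in the estimates below refer to $\varepsilon\to0$ with $q$ fixed. There are finitely many $\tau$. We can therefore choose one sufficiently small $\varepsilon$, and then one sufficiently small $\delta$, for all of them.

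Order the points (3.1) by decreasing $D$. Then $f$ increases along the order and stays in $(0,a_{m+1})$. Let the segment $e$ join consecutive points with abscissae $D_1>D_2$, and write its line as $N=\lambda_eD+F_e$. There are two cases.

- If both points lie in layer $j$, then $\lambda_e=a_j-D_1-D_2$ and $F_e=D_1D_2$.
- If they lie in layers $j$ and $j+1$, we call $e$ the *link* $j$. Then $\lambda_e=a_j-D_1+o(\eta_j)$ and $F_e=(\frac12+o(1))D_1D_2$.

The slopes increase strictly along the order. Hence all the points are vertices of $R_\tau$. Its edges are these segments and two further edges at $(\delta,0)$.

**Theorem 3.1.** Every $R_\tau$ has size at most $45q$.

*Proof:* Delete the vertex $(\delta,0)$ and its two edges from the slack matrix, at a cost of 3 in $\operatorname{rk}_+$. Call the remaining matrix $S$.

Put $E=a_{m+1}D-N$. On layer $i$ we have $D\asymp\eta_i$ and $E\asymp\eta_i^2$. The same holds on the smallest rectangle containing the layer in the coordinates $(D,E)$. In what follows, $v$ may be any point of this rectangle.

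Let the endpoints of $e$ lie in layers $\ell\le\ell'$. Then

$$S(v,e)=F_e+E(v)-(a_{m+1}-\lambda_e)D(v),$$

where $F_e\asymp\eta_\ell\eta_{\ell'}$ and $a_{m+1}-\lambda_e=O(\eta_\ell)$. If $i\in\{\ell,\ell'\}$, we say that $v$ is *near* $e$, and then $S(v,e)=O(\eta_i\eta_\ell)$. Otherwise

$$S(v,e)=\begin{cases}(1+o(1))\,E(v)&\text{if } i<\ell,\\ (1+o(1))\,F_e&\text{if } i>\ell',\end{cases} \tag{3.2}$$

and in both cases $\eta_i\eta_\ell=o(S(v,e))$. We remove three nonnegative parts in turn.

*First part: one factorization shared by all layers.* Put $t=D/\eta_i$ and $T=(a_iD-N)/\eta_i^2$. These are bounded affine functions on the rectangle, and $T=t^2$ at the points of layer $i$. If $e$ joins the points $k$ and $k+1$ of layer $\ell$, set

$$S_1(v,e)=\eta_i\eta_\ell\big(T-(4^{-k}+4^{-k-1})\,t+4^{-2k-1}\big).$$

If $e$ is the link $\ell$, let $\ell^*\in\{i-1,i\}$ have the parity of $\ell$, and let $e^*$ be the link $\ell^*$. Set $S_1(v,e)=(\eta_\ell/\eta_{\ell^*})\,S(v,e^*)$, or $0$ if that link does not exist.

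We have $S_1=S$ on near pairs, and $S_1=O(\eta_i\eta_\ell)$ always. The columns of the links of one parity are proportional, so $S_1$ has rank at most 5. On the vertices, $S_1$ is nonnegative, and lemma 3.1 i) gives $\operatorname{rk}_+S_1\le2q+2$.

Let $S'$ be the matrix of the values of $S-S_1$ at the four corners of each rectangle, with repetitions if the rectangle is degenerate. It has rank at most 8, vanishes on near pairs, and satisfies (3.2) elsewhere. So it is nonnegative. Each row of $S-S_1$ is a convex combination of rows of $S'$, and it remains to bound $\operatorname{rk}_+S'$.

*Second part: one factorization shared by all groups.* Divide the layers into $q$ groups of $q$ consecutive layers. Delete the $q-1$ links between groups, at a cost of $q-1$. Each remaining edge belongs to one group.

Label the rows of group $g$ by $(g,h)$, $h=1,\dots,4q$. Let $\sigma_g$ be the largest $\eta_j$ in group $g$. For an edge $e$ of group $g$, set

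$$S_2((g',h),e)=\frac{\sigma_{g'}}{\sigma_g}\,S'((g,h),e).$$

The rows with the same $h$ are proportional, so $\operatorname{rk}_+S_2\le4q$. If $g'=g$, then $S_2=S'$. In general $S_2=O(\sigma_{g'}\sigma_g)$, because $S'((g,h),e)=O(\sigma_g^2)$.

If $g'<g$ and the row belongs to layer $i$, then $\sigma_g\le\eta_i^3=o(\eta_i^2)$. If $g'>g$, then $\sigma_{g'}\le\eta_{\ell'}^3=o(\eta_\ell\eta_{\ell'})$. Therefore $S'-S_2$ still satisfies (3.2) when $g'\ne g$.

*Third part: the remainder.* Restrict $S'-S_2$ to the columns of one group. Its rows are linear combinations of rows of $S'$, so its rank is at most 8. The rows of that group vanish. By (3.2), lemma 3.1 ii) applies to the block of earlier rows and to the block of later rows. Each group thus costs at most 36.

The total is at most $3+(2q+2)+(q-1)+4q+36q\le45q$. ∎

**Remark 3.1.** Lemma 3.1 i) adapts the reflection argument of [2] and [8]. Sharing a factorization among well-separated blocks, and treating the remainder block by block, is an idea of Kwan, Sauermann and Zhao [12]. Here it is used twice, so that $q^2$ layers, each hiding about $q$ bits, fit into size $O(q)$.

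**Theorem 3.2.** Every deterministic algorithm that finds $L$ on all the polygons $R_\tau$ makes more than $(q^2-1)(q-1)$ calls on one of them.

*Proof:* We answer the calls while keeping $\tau_1,\dots,\tau_{j-1}$ fixed, $\tau_j$ in an interval of candidates, and the later components free. The interval starts with $2^q-1$ elements. Each call retains the candidates on one side of the middle element $k$. After $q-1$ calls $\tau_j$ is fixed, and we pass to $j+1$.

If the coefficient of $N$ in the objective is not positive, then $(\delta,0)$ or the first point of layer 1 is optimal for all $\tau$. We return it and retain either side. Otherwise write the objective as $N-\lambda D=D(f-\lambda)$, and put $x=a_j-\lambda$.

Suppose that $x\ge\eta_j4^{-k}$. Retain $\tau_j>k$. Layer $j$ then contains the point with abscissa $D_0=\eta_j4^{-k-1}$, whose objective value is $D_0(x-D_0)\ge\frac34D_0x$. Every later point (3.1) has $D\le D_0/4$ and $f<a_j$, so its value is less than $\frac14D_0x$. The optimum is therefore among the vertices already determined, and we return the best of these.

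Suppose that $x<\eta_j4^{-k}$. Retain $\tau_j<k$. Every point (3.1) then satisfies

$$f<a_{j+1}\le a_j-2\eta_j4^{-k}<\lambda-\eta_j4^{-k}.$$

With $\beta=\eta_m4^{-2^q}$, we have $D\ge\beta$, $\lambda-f\ge\beta$ and $0<f<1$. Hence $D(\lambda-f)\ge\lambda\beta^2/2$. For $\delta\le\beta^2/2$ the vertex $(\delta,0)$ is optimal, and we return it.

After $(m-1)(q-1)$ calls $\tau_m$ is still free, so $L=a_m-\eta_m4^{-\tau_m}$ is undetermined. ∎

Taking $q=\lfloor n/45\rfloor$ and using theorem 2.2, we obtain the main result.

**Theorem 3.3.** The least number of calls with which a deterministic algorithm can solve $P$ on every region of size at most $n$, computation between calls being free, is $\Theta(n^3)$.

**Remark 3.2.** The Isbell–Marlow method is far from this bound. On $R_\tau$ with $\tau_1=2^q-1$, started at the first point, it visits every point of layer 1.

## § 4. On the strongly polynomial equivalence

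Suppose now that $R=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$, with $n\ge2$. Here $O(n)$ calls reveal the affine hull of $R$, and hence $R$ itself. The difficulty therefore lies in the running time.

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and its numbers have binary length polynomial in that of the input.

Set $\nu=n+1$. We work on the Charnes–Cooper region

$$Q=\{z\in K:D(z)=1\}=\{(y,t)\in\mathbb R^\nu_+:Ay=bt,\ dy+d_0t=1\}.$$

Its vertices are the generators with $D>0$, rescaled. If a linear form $w$ is bounded below on $Q$, no generator has $D(z)=0$ and $wz<0$. A test of $w-\mu D$ then returns a vertex of $Q$ with $wz<\mu$, or shows that there is none.

Fix $w$ and a number $\alpha$. Let $\mathcal V$ consist of $1$, $2$ and the numbers $\alpha-wz$, for $z$ a vertex of $Q$. A *chain* is a sequence of quotients of nonzero elements of $\mathcal V$ with $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$. The next lemma is a multiplicative analogue of a lemma of Goemans (see [18]).

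**Lemma 4.1.** Every chain has length at most $\Lambda=O(n^2\log n)$, uniformly in the data.

*Proof:* Describe $Q$ by independent equations. Their coefficients and right-hand sides, together with $w$ and $\alpha$, form a point $\xi$ with at most $(\nu+1)^2$ coordinates.

By Cramer's rule, $\alpha-wz$ is a quotient of two determinants of order at most $\nu+1$ in these coordinates. Hence $\rho_i=P_i(\xi)/Q_i(\xi)$ for integer polynomials $P_i,Q_i$ of degree at most $2\nu+2$. The absolute values of the coefficients of each sum to at most $H=((\nu+1)!)^2$.

For a chain of length $\ell$ and $I\subset\{1,\dots,\ell\}$, put

$$F_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i .$$

Up to a common nonzero factor, $F_I(\xi)=\prod_{i\in I}\rho_i$. Since $\rho_i\ge2\prod_{j<i}\rho_j$, each of these products, taken in binary order, is at least twice the preceding one. Thus the $2^{2^\ell}$ subfamilies of the $F_I$ have distinct sums.

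Each sum has degree at most $\ell(2\nu+2)$ and integer coefficients bounded by $(2H)^\ell$. Counting such polynomials gives

$$2^\ell\le(\ell(2\nu+2)+1)^{(\nu+1)^2}\log_2\big(2(2H)^\ell+1\big).$$

This implies $\ell=O(n^2\log n)$. ∎

**Lemma 4.2.** Let $0<\varepsilon\le1$, and let a vertex of $Q$ be known. Each of the following takes $O(\Lambda+\log(1/\varepsilon))$ calls:

i) for $w\ge0$, finding a vertex $z'$ with $wz'\le2\min_Qw$;

ii) for $w$ bounded below and a nonoptimal vertex $z$, finding a vertex $z'$ with $wz'-\min_Qw\le\varepsilon(wz-wz')$.

*Proof:* Give a vertex $z'$ the *value* $1/(wz')$ in i), and $wz-wz'$ in ii). In i) we stop if we meet a vertex with $wz'=0$. For $\theta>0$, one call finds a vertex of value greater than $\theta$, or shows that there is none. It suffices to approximate the largest value within a factor $1+\varepsilon$.

Keep the positive value $a$ of a known vertex; in ii) one call supplies it. Keep also an upper bound $h$ on all values, initially $+\infty$, and a set $\mathcal S$, initially $\{2\}$. Write $U=h/a$.

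While some $r\in\mathcal S$ has $r^4\le U$, take the largest such $r$ and ask for a value greater than $ar^2$. If there is none, set $h=ar^2$. If a value $v$ is returned, add $\rho=v/a$ to $\mathcal S$ and set $a=v$. The number $U$ never increases. We count three kinds of calls, where $U$ is taken before the call.

- *No value is returned.* Then $U$ becomes $r^2$, so every later $r$ is at most $\sqrt r$. These numbers $r$ form a chain in reverse order.
- *A value is returned and $\rho^8\le U$.* By the choice of $r$, no earlier element of $\mathcal S$ lies in $[\sqrt\rho,\rho^2]$. These numbers $\rho$, sorted, form a chain.
- *A value is returned and $\rho^8>U$.* Then $\rho\le U$, and $U$ drops below $U^{7/8}$. Since $(7/8)^{21}<1/16$, every twenty-first such $\rho$ gives a chain in reverse order.

The loop therefore ends within $23\Lambda$ calls, with $h<16a$. Bisection of $[a,h]$ finishes the work. ∎

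We now turn these approximations into an exact minimization of a form $\gamma$ bounded below on $Q$. By duality there is an unknown vector $s\ge0$ with

$$\gamma z-\min_Q\gamma=sz\qquad\text{for all } z\in Q. \tag{4.1}$$

The algorithm keeps upper estimates $2/q_j$ of the components $s_j$. It also keeps a set $V$ containing every index whose estimate is nearly correct.

**Algorithm**

*Step 0.* Set $q=0\in\mathbb R^\nu$, $V=\emptyset$ and $\varepsilon=1/(5\nu^3)$.

*Step 1.* Set $w_j=1/q_j$ for $j\in V$, and $w_j=0$ otherwise. Find by lemma 4.2 i) a vertex $z$ with $\theta:=wz\le2\min_Qw$. If a test shows that $z$ minimizes $\gamma$, STOP.

*Step 2.* Apply lemma 4.2 ii) to $\gamma$ and $z$, obtaining $z'$. Set $g=\gamma z-\gamma z'$.

*Step 3.* If $g>2\nu\theta$, replace each $q_j$ by $\max(q_j,z_j/g)$ and set $V=\{j:q_j>0\}$. Otherwise delete from $V$ an index maximizing $w_jz'_j$. Return to step 1.

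**Lemma 4.3.** The algorithm stops within $(\nu+1)^2$ iterations.

*Proof:* By (4.1) and step 2,

$$g>0,\qquad sz'\le\varepsilon g,\qquad g\le sz\le2g.$$

Hence $s_jq_j\le2$ holds throughout. Put $C=\{j:s_jq_j\ge1/\nu\}$. This set never shrinks, and initially $C\subset V$. We show that the inclusion is preserved.

Suppose that $g>2\nu\theta$. Some index $i$ has $s_iz_i\ge g/\nu>2\theta$. Every $j\in C$ has $s_jz_j\le2w_jz_j\le2\theta$, so $i\notin C$. After the update $s_iq_i\ge1/\nu$. Thus $C$ grows, and the new $V$ contains it.

Suppose that $g\le2\nu\theta$. Then $wz'\ge\theta/2>0$, so the deleted index $j$ has $z'_j/q_j\ge\theta/(2\nu)$. Also $s_jz'_j\le\varepsilon g\le2\nu\varepsilon\theta$. Therefore $s_jq_j\le4\nu^2\varepsilon<1/\nu$, and $j\notin C$.

The first case occurs at most $\nu$ times, and the second at most $\nu$ times in succession. ∎

**Theorem 4.1.** Let $R=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$, bounded or not. Then i) and ii) hold.

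i) $P$ can be solved with $O(n^4\log n)$ calls and a number of further operations polynomial in $n$. All numbers have binary length polynomial in that of $A,b,c,d,c_0,d_0$.

ii) If the calls can be answered in strongly polynomial time on a family of such regions, then $P$ can be solved in strongly polynomial time on that family.

*Proof:* One call gives a vertex of $R$, and hence a vertex of $Q$. We rescale returned directions so that their components sum to 1.

To decide whether $L$ is finite, test $\theta D-N$, beginning with $\theta=2$. If this form is nonnegative on $K$, then $L\le\theta$. A returned generator with $D=0$ is a direction along which $f$ tends to $+\infty$. Any other returned generator gives a vertex $z$ of $Q$ with $N(z)>\theta$, and we repeat with $\theta=N(z)^2$. The numbers $N(z)$ form a chain, so this takes at most $\Lambda+1$ calls.

If $L$ is finite, run the algorithm with $\gamma=-N$. By lemmas 4.1–4.3 it makes $O(n^4\log n)$ calls and returns an optimal vertex $(y,t)$, with $N(y,t)=L$.

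If $t>0$, then $y/t$ solves $P$. If $t=0$, one more call gives a maximizer $\bar x$ of $(c-Ld)x$ on $R$. Either $f(\bar x)=L$, or the supremum is not attained and $f$ tends to $L$ along the ray from $\bar x$ in direction $y$. All points of this ray maximize $(c-Ld)x$, so they are optimal level solutions, as in [3].

It remains to bound the lengths. Vertices of $Q$ have polynomial length. Each nonzero $q_j$ is a coordinate of a vertex divided by a difference of two vertex values of $\gamma$. Each threshold in lemma 4.2 is formed from a bounded number of vertex values and a dyadic number with $O(\log n)$ digits. So lengths do not accumulate from one iteration to the next. This proves i), and ii) follows. ∎

**Remark 4.1.** Unlike [15], the theorem places no restriction on the operations of the solver. A growing set of coordinates known within a polynomial factor also serves as a measure of progress in [17]. There the target vertex is given, whereas here $s$ and $C$ remain unknown.

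## § 5. Concluding Remarks

Two forms of equivalence between linear and linear fractional programming on the same region have been established. For a hidden region of size $n$, the deterministic cost of one fractional problem is $\Theta(n^3)$ linear problems in the worst case, whatever the length of the data. For a region in standard form, a strongly polynomial linear solver gives a strongly polynomial fractional solver. Both results include the case of an unattained supremum.

Three questions remain open here. We do not know whether a data-independent polynomial number of calls can be achieved in polynomial time for hidden regions. We have not determined the best dependence on $k$ in theorem 2.2. Finally, theorem 4.1 does not cover regions with exponentially many constraints.
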